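# When Discrete-Time Recurrent Neural Networks Must Be Chaotic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Casey proved that a recurrent neural network (RNN) which models a deterministic finite automaton (DFA) under all small perturbations must contain disjoint closed sets for the states and distinct attractors for the fixed states. We strengthen this theory in two ways. First, the network may be allowed to err. Any fixed statistical margin under random noise forces disjoint trapping sets, and these carry every permutation group of the DFA exactly.

Second, in low dimensions these groups force chaos. A network of rank one can avoid chaos if and only if every cycle length of the DFA is a power of two. A planar network, and in particular any two-unit network with a monotone activation function, is chaotic whenever the DFA contains a nonsolvable group. For permutation DFA the planar criterion is also exact, and the chaos occurs along almost every input sequence. From dimension three on, no DFA forces chaos.

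## 1 General Discussion

A trained RNN often has richer dynamics than its task seems to call for, and one would like to separate the accidents of training from the features shared by all solutions. The basic results are due to Casey (1995) [5], (1996) [6]. If an RNN models a DFA correctly under every sufficiently small perturbation of its state, then its phase space contains disjoint closed sets with nonempty interiors, one for each state ([5], Theorem 3.1). The map of each input word also has a separate attractor for each state which the word fixes ([5], Theorem 3.2). Casey suggested that more complicated dynamics might sometimes be needed for topological reasons, and Kolen (1994) [14] had argued that chaos undermines the extraction of automata from networks. Neither determines whether a DFA can make chaos unavoidable.

Later work relaxed the demand for perfect performance. Following Rabin (1963) [22], Maass and Orponen (1998) [18] showed that networks which are only statistically reliable under random noise still recognize only regular languages. Maass and Sontag (1999) [19] and Ben-Hur *et al.* (2004) [2] extended this line. These theorems restrict the language, but they do not supply Casey's sets and attractors. Our Theorems 3.1 and 3.2 obtain such sets in the statistical setting, in every dimension.

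The main result, Theorem 3.3, uses these sets to force chaos. Together with its converse, Theorem 5.1, it gives the following picture.

| Class of RNNs | Chaos is forced | Chaos can be avoided |
|---|---|---|
| rank one, any number of units | if some cycle length is not a power of two | in all other cases |
| planar | if some group of the DFA is not solvable | for solvable permutation DFA |
| injective, dimension at least three | never | always |

The closest earlier results come from dynamical systems. Bowen and Franks (1976) [4] showed that an interval map with a period other than a power of two has positive entropy. Franks and Parwani (2017) [9] showed that a group of homeomorphisms of a disc which permutes a finite set through a nonsolvable group has an element with a pseudo-Anosov component. The two thresholds in the table originate in these papers. For the planar theorem we must do without inverse maps, without injectivity and without a finite invariant set. In both cases we obtain chaos for almost every sequence of the relevant words, and not only for one map.

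Solvability also governs the circuit complexity of automata (Barrington (1989) [1]). Rojas and Yampolsky (2026) [23] have shown that a form of computational universality implies positive entropy in the logistic family. Here a finite-state task is enough.

The networks we have chiefly in mind update their state by

$$f_a(x)=S(W_ax+c_a), \tag{1}$$

where $a$ is the input symbol and $S:\mathbb R\to[0,1]$ is continuous, nondecreasing and applied to each coordinate. The network is *logistic* if $S$ is $\sigma(z)=1/(1+e^{-z})$. As in [5], the theory applies to general continuous maps.

## 2 Definitions

Let $X=[0,1]^N$ and let $\Sigma$ be a finite alphabet. Throughout, $\mathcal M$ is a minimal DFA over $\Sigma$, and $q\cdot w$ is the state reached from $q$ by reading $w$.

**Definition 2.1** *An RNN is a family of continuous maps $f_a:X\to X$, $a\in\Sigma$. For $w=a_1\cdots a_t$ put $f_w=f_{a_t}\circ\cdots\circ f_{a_1}$.*

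**Definition 2.2** *An RNN robustly models $\mathcal M$ if there are a starting point, disjoint closed accept and reject regions, and a positive tolerance with the following property. If the state is perturbed by less than the tolerance after each symbol, then every word leads to the region prescribed by $\mathcal M$.*

This is Casey's hypothesis. To weaken it, we identify a point with its unit mass and measure distances between probability measures by total variation, $\sup_A|\nu(A)-\nu'(A)|$.

**Definition 2.3** *A noise of radius $\epsilon>0$ is a family of Markov kernels $P_a$ on $X$ such that $x\mapsto xP_a$ is continuous in total variation, and the support of $xP_a$ contains all points of $X$ within $\epsilon$ of $f_a(x)$. Put $P_w=P_{a_1}\cdots P_{a_t}$.*

For example, add to $f_a(x)$ a random vector with a density that is positive near the origin, and pass to the nearest point of $X$.

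**Definition 2.4** *An RNN models $\mathcal M$ with margin $\gamma>0$ if there are a noise, an initial distribution $\mu$, a Borel set $A$ and a number $\theta$ such that $\mu P_w(A)\ge\theta+\gamma$ for accepted words and $\mu P_w(A)\le\theta-\gamma$ for rejected words.*

A robust model has margin $1/2$: take noise uniform on a small ball.

**Definition 2.5** *Let $B$ be a finite nonempty set of nonempty words, called blocks, each of which permutes the same set of states. The permutation group $G$ which they generate is called a group of $\mathcal M$, and $\pi:B^*\to G$ is the natural map. A cycle of $\mathcal M$ is a periodic orbit of $q\mapsto q\cdot I$ for some word $I$. We call $\mathcal M$ a permutation DFA if every symbol permutes all of the states, and its group is then the one given by $B=\Sigma$.*

**Definition 2.6** *An RNN has rank one if each $f_a(x)$ depends on $x$ only through one linear form, which may vary with $a$. It is planar if $N=2$ and each $f_a$ is a uniform limit of injective continuous maps of $X$ into itself.*

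Every RNN with $N=1$ has rank one, as does (1) when every $W_a$ has rank at most one. Every network (1) with two units is planar, since $W_a$ can be approximated by invertible matrices and $S$ by strictly increasing functions.

**Definition 2.7** *Let $s(w,\delta)$ be the largest size of a subset of $X$ in which any two distinct points $x,y$ satisfy $|f_u(x)-f_u(y)|\ge\delta$ for some prefix $u$ of $w$.*

Thus $s$ counts the trajectories which can be told apart at resolution $\delta$. The map $f_I$ has positive topological entropy exactly when $s(I^t,\delta)$ grows exponentially in $t$ for some $\delta$.

**Definition 2.8** *An RNN is tame if, for each $\delta>0$, $s(w,\delta)$ is bounded by a polynomial in the length of $w$. It is chaotic over $B$ if*

*1) some $f_I$ with $I\in B^+$ has positive topological entropy, and*

*2) there are $c,\delta>0$ such that, for almost every sequence of independent uniformly chosen blocks, $s(b_1\cdots b_t,\delta)\ge e^{ct}$ for all large $t$.*

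## 3 Results

We begin by showing that a network which is only statistically reliable contains an exact finite-state machine.

**Theorem 3.1** *Suppose an RNN models $\mathcal M$ with positive margin under a noise of radius $\epsilon$, and let $B$ generate a group $G$ of $\mathcal M$. Then there are a finite family $\mathcal C$ of disjoint compact connected sets with nonempty interiors, called cells, and a nonempty subfamily $\mathcal P$, with the following properties.*

*(a) For $C\in\mathcal C$ and $b\in B$, the $\epsilon$-neighborhood of $f_b(C)$ in $X$ lies in a cell $C\cdot b$.*

*(b) For every $w\in B^*$ there is $w'\in B^*$ such that $ww'$ fixes every cell of $\mathcal P$.*

*(c) The words of $B^*$ which permute $\mathcal P$ induce a permutation group $H$, and $\pi$ induces a homomorphism of $H$ onto $G$.*

The proof uses compact semigroups of Markov operators, a method going back to Rosenblatt (1964) [24].

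**Proof:** The closed convex hull $K$ of the measures $xP_a$ is compact in total variation. For nonempty $w$, the maps $x\mapsto xP_w$ take values in $K$. They are equicontinuous, because Markov kernels do not increase distances. By the Arzelà–Ascoli theorem, the closure $\mathcal S$ of $\{P_w:w\in B^+\}$ in the uniform metric is a compact semigroup, with jointly continuous multiplication. Every such semigroup has an idempotent $E$ for which $E\mathcal SE$ is a group (Hofmann and Mostert (1966) [10]).

If $P_u$ and $P_v$ are at distance less than $2\gamma$, then replacing $u$ by $v$ inside a word never changes its acceptance. By minimality, $u$ and $v$ act alike on the states. Hence $\pi$ extends to a continuous homomorphism $\mathcal S\to G$, and $\pi(E)=1$.

Let $\Delta\subset K$ be the compact convex set of probability measures fixed by $E$. For $\nu,\nu'\in\Delta$ we have $(\nu\wedge\nu')E\le\nu\wedge\nu'$, with equality because the masses agree. Distinct extreme points of $\Delta$ are therefore mutually singular. By compactness there are finitely many, and we call them vertices. The group $E\mathcal SE$ acts on $\Delta$ by affine bijections, so it permutes the vertices. An element $T$ of this group is determined by its permutation, since $xT=(xE)T$.

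Let $Z$ be the closed set of points $x$ such that $xP_wE$ is a vertex for every $w\in B^*$. Suppose $\nu$ is a probability measure for which every $\nu P_wE$ is a vertex. This vertex is the $\nu$-average of the continuous function $y\mapsto yP_wE\in\Delta$, so the function equals that vertex throughout the support of $\nu$. In particular the support lies in $Z$.

This observation applies when $\nu$ is a vertex, so $Z$ is nonempty. It also applies to $\nu=xP_b$ for $x\in Z$. By continuity of the kernels and induction on the length of $b$, the support of $xP_b$ contains the $\epsilon$-ball in $X$ about $f_b(x)$. Hence

$$x\in Z,\ |y-f_b(x)|\le\epsilon\quad\Longrightarrow\quad y\in Z\ \text{ and }\ yP_wE=xP_{bw}E\ \text{ for all } w\in B^*. \tag{2}$$

Take as cells the components of the closed $\epsilon$-neighborhood in $X$ of $\bigcup_b f_b(Z)$. Each contains an $\epsilon$-ball of $X$, so there are finitely many. They lie in $Z$ by (2), and (a) follows by connectedness. The vertex $yE$ depends continuously on $y\in Z$, so it is constant on each cell.

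Suppose $u,v\in B^*$ act alike on the cells. Fix $b\in B$ and let $x$ lie in the support of a vertex $\nu$. The points $f_{bu}(x)$ and $f_{bv}(x)$ share a cell, so (2) gives $\nu P_{bu}E=\nu P_{bv}E$. This holds for every vertex. Therefore $EP_{bu}E=EP_{bv}E$, and $\pi(u)=\pi(v)$.

Choose $e\in B^+$ for which $\mathcal C\cdot e$ is as small as possible, and replace $e$ by a power which acts idempotently on $\mathcal C$. Put $\mathcal P=\mathcal C\cdot e$. For any $w\in B^*$, minimality shows that $we$ permutes $\mathcal P$, and taking a power gives (b). If $u$ and $v$ induce the same permutation of $\mathcal P$, then $eu$ and $ev$ act alike on $\mathcal C$, so $\pi(u)=\pi(v)$. The resulting homomorphism $H\to G$ is onto because $\pi(we)=\pi(w)$. ■

The same construction counts attractors.

**Theorem 3.2** *Suppose an RNN models $\mathcal M$ with margin $\gamma$ under a noise of radius $\epsilon$, and a nonempty word $I$ fixes $n\ge1$ states. Then there are $k$ disjoint nonempty compact sets, each containing the $\epsilon$-neighborhood in $X$ of its own image under $f_I$, where*

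$$n\le\Bigl(1+\frac1{2\gamma}\Bigr)^{k-1}.$$

*If $\gamma=1/2$, then $n\le k$.*

Each of these trapping regions contains an attractor, so the last assertion recovers Casey's count. For Gaussian noise $\epsilon$ is arbitrary, so $k=n=1$, in agreement with Maass and Sontag (1999) [19].

**Proof:** Use the preceding proof with $B=\{I\}$. Now $\mathcal S$ is commutative, and $P_I$ permutes the vertices, say in $k$ cycles. Label each cell by the value of $yE$ on it. By (2), $I$ sends a cell labelled $\nu$ to one labelled $\nu P_I$, and every vertex occurs as a label. Uniting the cells whose labels belong to one cycle gives the $k$ sets.

For each fixed state $q$ choose a word $u_q$ leading to it, and average $\mu P_{u_q}EP_I^j$ over a full period in $j$. The result is a mixture of the $k$ cycle averages, with some probability vector $p_q$ of coefficients. Since $E$ is a limit of powers of $P_I$, a suffix distinguishing $q$ from $q'$ shows that $p_q$ and $p_{q'}$ are at distance at least $2\gamma$.

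If $\gamma=1/2$, these vectors have disjoint supports. In general we use the volume argument of Rabin (1963) [22]. With $\Delta_k$ the simplex of probability vectors, the sets $p_q+2\gamma\Delta_k$ lie in $(1+2\gamma)\Delta_k$ and have disjoint relative interiors. Comparing $(k-1)$-dimensional volumes gives the bound. ■

Our main theorem concerns what happens between the cells.

**Theorem 3.3** *Suppose an RNN models $\mathcal M$ robustly, or merely with positive margin, and let $B$ generate a group $G$ of $\mathcal M$. The RNN is chaotic over $B$ in each of the following cases:*

*(i) it has rank one and the order of $G$ is not a power of two;*

*(ii) it is planar and $G$ is not solvable.*

In both cases we follow a subfamily $\mathcal D\subset\mathcal P$ through its *configurations* $\mathcal D\cdot w$, $w\in B^*$. By Theorem 3.1(b), no word of $B^*$ merges two cells of a configuration, and random blocks move the configurations as a finite irreducible Markov chain. We compare trajectories only at the ends of blocks, which can only lower $s$.

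Part (i) combines the homological idea of [4] with the interval coverings of Block *et al.* (1980) [3].

**Proof of (i):** The group $H$ has an element of odd prime order $p$, induced by a word $u\in B^+$. Let $\mathcal D$ be one of its $p$-cycles.

Each $f_b$ factors through a linear form $\ell_b$. As $C$ runs through a configuration, the intervals $\ell_b(C)$ are disjoint, since otherwise $b$ would merge two cells. Hence $\ell_b\ne0$, the intervals have positive length, and they leave $p-1$ disjoint closed gaps.

Suppose the next two blocks are $b,b'$. There is a continuous function $g$ on the interval $\ell_b(X)$ with $g\circ\ell_b=\ell_{b'}\circ f_b$. Consider formal combinations of the cells of a configuration with coefficient sum zero. Differences of consecutive cells form a basis indexed by the gaps, where we order by $\ell_b$ before the step and by $\ell_{b'}$ after it. In these bases, $C\mapsto C\cdot b$ has an invertible matrix $T$ with entries $0,\pm1$. If $T_{ij}\neq0$, then $g$ maps gap $i$ over gap $j$, by the intermediate value theorem.

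Write $|T|$ for the matrix of absolute values. The sum of the entries of $|T_1|\cdots|T_t|$ counts sequences of gaps, and taking preimages from the last gap backwards realizes each sequence by a trajectory. Distinct gaps are a definite distance apart. So for a fixed $\delta>0$,

$$s(b_1\cdots b_t,\delta)\ \ge\ \text{the sum of the entries of } |T_1|\cdots|T_t|. \tag{3}$$

Start at $\mathcal D$ and read $u$, with another $u$ to follow. Let $U$ be the product of the matrices $T$, and $V$ the product of the matrices $|T|$. Then $|U|\le V$, and the eigenvalues of $U$ are the primitive $p$th roots of unity.

Suppose $V$ has spectral radius at most one. Being a nonnegative integer matrix, it can be put in block triangular form with each diagonal block zero or a cyclic permutation matrix. Since $U$ is invertible, its corresponding diagonal blocks are signed cyclic permutation matrices, with characteristic polynomials $z^l\pm1$. But $z^l-1$ vanishes at $1$, and the roots of $z^l+1$ have even order. This is a contradiction. So the spectral radius exceeds one, and $f_u$ has positive entropy by (3).

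For random input we use the permanent, which is supermultiplicative on nonnegative matrices. Each $|T|$ has permanent at least one. Thus $V$ dominates a permutation matrix, and some power of $V$ dominates the identity. A further power $V^m$ also has a diagonal entry at least two, and so has permanent at least two.

By the law of large numbers for the chain of configurations, there is $c>0$ such that almost surely, for large $t$, the first $t$ blocks contain at least $ct$ disjoint occurrences of $u^{m+1}$ beginning at $\mathcal D$. The product in (3) then has permanent at least $2^{ct}$. Its entries sum to at least $2^{ct/(p-1)}$. ■

For part (ii) we quote five results. Surfaces are spheres with at least five punctures. A curve is an isotopy class of essential simple closed curves, and $i(\alpha,\beta)$ is the geometric intersection number. Mapping classes may reverse orientation unless we say otherwise.

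**(F1)** There is a finite set $\mathcal A$ of curves such that every curve is determined by its intersection numbers with the members of $\mathcal A$, and only finitely many mapping classes fix all members of $\mathcal A$ (Fathi *et al.* (1979) [8]; see also Luo (1998) [17]). Put $\|\varphi\|=\max_{\alpha,\beta\in\mathcal A}i(\varphi\alpha,\beta)$. It follows that the number of classes with $\|\varphi\|\le L$ is bounded by a polynomial in $L$.

**(F2)** If $\varphi$ is pseudo-Anosov, then $i(\varphi^k\alpha,\beta)$ grows exponentially in $k$ for all curves $\alpha,\beta$ [8].

**(F3)** An infinite group of orientation-preserving classes which preserves no nonempty system of disjoint curves is virtually cyclic or *non-elementary*. A non-elementary group contains two independent pseudo-Anosov classes, and hence a free group of rank two (McCarthy and Papadopoulos (1989) [21], Ivanov (1992) [12]).

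**(F4)** If the support of a random walk generates a non-elementary group, then the walk is pseudo-Anosov with probability tending to one (Maher (2011) [20]). In particular, a semigroup generating such a group contains a pseudo-Anosov class.

**(F5)** If the support of a random walk generates a countable nonamenable group, then there are $C$ and $r<1$ such that no element has probability more than $Cr^k$ at step $k$ (Derriennic and Guivarc'h (1973) [7]).

**Lemma 3.1 (The Crossing Lemma)** *In case (ii) there are a family $\mathcal D\subset\mathcal P$, a finite set $\Omega\subset\mathbb R^2$, and mapping classes $\varphi_w$ of $\mathbb R^2\setminus\Omega$, for $w$ in $\mathcal W=\{w\in B^*:\mathcal D\cdot w=\mathcal D\}$, such that*

*1) $\varphi_{uv}=\varphi_v\varphi_u$;*

*2) the $\varphi_w$ induce a nonsolvable group of permutations of $\Omega$;*

*3) for any curves $\alpha,\beta$ there is $\delta>0$ with $s(w,\delta)\ge i(\varphi_w\alpha,\beta)$ for all $w\in\mathcal W$.*

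**Lemma 3.2** *Suppose a group $\Gamma$ of mapping classes of $\mathbb R^2\setminus\Omega$ permutes $\Omega$ through a nonsolvable group. Then a subgroup $\Gamma_1$ of finite index preserves an essential subsurface $Y$ and induces a non-elementary group on it.*

Both lemmas are proved in the appendix.

**Proof of (ii):** Let $\Gamma$ be the group generated by the $\varphi_w$. By Lemma 3.2 it is nonamenable.

Cut a random sequence of blocks at its successive returns to $\mathcal D$. The pieces $w_1,w_2,\ldots$ are independent and identically distributed, with finite mean length. Every word of $\mathcal W$ is a product of possible pieces, so $\varphi_{w_1\cdots w_k}$ is a random walk whose support generates $\Gamma$.

By (F1) and (F5), the probabilities that $\|\varphi_{w_1\cdots w_k}\|\le\lambda^k$ are summable when $\lambda>1$ is close enough to one. Take one $\delta$ in the Crossing Lemma for all pairs in $\mathcal A$. By the Borel–Cantelli lemma, almost surely $s(w_1\cdots w_k,\delta)\ge\lambda^k$ for all large $k$. The length of $w_1\cdots w_k$ is asymptotic to a constant times $k$, and $s$ does not decrease when a word is extended. This proves the second condition of Definition 2.8.

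For the first condition, we claim that those $\varphi_w$ which lie in $\Gamma_1$ generate $\Gamma_1$. The coset graph of $\Gamma_1$, with directed edges labelled by the $\varphi_w$, is strongly connected, since each label permutes a finite set of cosets. Choose directed paths $p_x$ from the base vertex to each vertex $x$, and directed paths $r_x$ back. The subgroup is generated by the loops $p_xep_y^{-1}$, where $e$ is an edge from $x$ to $y$. Each of these equals $(p_xer_y)(p_yr_y)^{-1}$, which proves the claim.

By (F4), some $\varphi_I$ preserves $Y$ and is pseudo-Anosov on it. Taking $\alpha,\beta$ in $Y$, (F2) and the Crossing Lemma show that $s(I^k,\delta)$ grows exponentially. ■

## 4 Examples

### 4.1 Example 1

Consider the words whose length is divisible by six. Take a network with five cells, which every symbol robustly permutes in a 2-cycle and a 3-cycle. Mark one cell in each cycle, start in either marked cell with probability $1/2$, and accept in the marked cells. The acceptance probability is $1$ on the language and at most $1/2$ off it, so the margin is $1/4$.

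This network visits the same points in different states of the DFA. That is why Theorem 3.1 represents the group and does not assign one set to each state.

### 4.2 Example 2

Casey studies the words in which the number of ones is congruent to 2 modulo 3. He also proposes flexible one-dimensional maps as a way to make solutions easier to analyze. This DFA is a permutation DFA with a group of order three. By Theorem 3.3(i), every one-dimensional solution is chaotic along almost every input, and so is every rank-one solution of any size. Theorem 5.1 below gives a tame planar solution.

### 4.3 Example 3

Two units can carry a nonsolvable group. Let $J_1,\ldots,J_5$ be $\{0\}$, $[1,2]$, $[3,6]$, $[10,12]$, $[20,21]$. Choose a continuous nondecreasing $S$ equal to $j/10$ near $J_j$ and to $1/2+j^2/100$ near $30+J_j$. With $y=10x_1$ and $z=100x_2-50$, put

$$\ell_0=2z-7y+6,\qquad \ell_1=4z-26y+42,\qquad f_a=\bigl(S(\ell_a),\,S(30+\ell_a)\bigr).$$

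At the points $(y,z)=(j,j^2)$, $j=1,\ldots,5$, the values of $\ell_0$ are $1,0,3,10,21$ and those of $\ell_1$ are $20,6,0,2,12$. The two symbols therefore permute these points as $(1\,2)$ and $(1\,5\,4\,2\,3)$, which generate $S_5$. Both maps are constant near each point, so the network robustly models the corresponding five-state DFA with one final state.

By Theorem 3.3(ii), no choice of weights and monotone activation lets two units perform this task without chaos.

## 5 Tame Solutions

We now show that the restrictions on the group and on the dimension in Theorem 3.3 are needed.

**Theorem 5.1** *(i) If every cycle length of $\mathcal M$ is a power of two, then a tame logistic network of rank one robustly models $\mathcal M$.*

*(ii) A permutation DFA with solvable group is robustly modeled by a tame RNN consisting of homeomorphisms of the square.*

*(iii) For every $N\ge3$, every DFA is robustly modeled by a tame RNN consisting of injective maps of $[0,1]^N$.*

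In the proofs, $t\geq1$ is the length of the input, and constants may depend on $\delta$ and $\mathcal M$. We twice use the fact that the length-$t$ trajectories of an increasing interval map, rounded to a fixed grid, form only $O(t)$ sequences. This holds because each rounded coordinate is monotone in the initial point.

**Proof of (i):** Every subgroup of the transition monoid is a 2-group, since an element of odd prime order would have a cycle of that length. By the theorem of Krohn and Rhodes (1965) [16], $\mathcal M$ is then a homomorphic image of a subautomaton of a cascade of two-state automata. The cascade is an action of $\Sigma$ on $\{0,1\}^d$ in which the first $j$ bits of $m\cdot a$ depend only on $a$ and the first $j$ bits of $m$.

Read these strings as integers $0\le m<2^d$, and put $K_m=[m-\frac14,m+\frac14]$. Let $J$ be the convex hull of the $K_m$, and call the intervals between them gaps. The *depth* of a gap is the length of the common prefix of its two neighbors.

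Choose smooth functions $F_a$ on $\mathbb R$ which equal $m\cdot a$ on $[m-\frac13,m+\frac13]$ and are constant on each side of $J$. Between consecutive plateaus, let $F_a$ be constant or have nonzero derivative. Any functions $g_a$ close enough to the $F_a$, uniformly in value and derivative, have these properties:

1) $g_a(\mathbb R)\subset J$;

2) $g_a$ sends $K_m$ to within $1/8$ of $m\cdot a$, with $|g_a'|\le1$ there;

3) on the gap between $m$ and $m+1$, the function $g_a$ passes once, monotonically, through each gap between $m\cdot a$ and $(m+1)\cdot a$, and meets no other gap.

For the third, note that wherever $g_a$ takes a value in a gap, $F_a'$ is bounded away from zero, and so $g_a'$ has its sign.

By the prefix property, a gap of depth $j$ covers at most one gap of depth $j$ and none of smaller depth. Let $n_j(t)$ count the passes of the $t$-step map on $J$ through gaps of depth $j$. Then

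$$n_j(t+1)\le n_j(t)+2^d\sum_{i<j}n_i(t),$$

so $n_j(t)=O(t^j)$. Only pieces lying in gaps are stretched, so the $t$-step map has total variation $O(t^d)$. Consecutive points of a separated set contribute at least $\delta$ to the variation at some time. There are therefore $O(t^{d+1})$ separated trajectories.

To obtain a network, write $F_a(z)=F_a(-\infty)+\int F_a'(y)\mathbf 1_{z>y}\,dy$. Replace the indicator by $\sigma(\lambda(z-y))$ with $\lambda$ large, and then the integral by a Riemann sum. This gives admissible functions

$$g_a(z)=\kappa_a+\sum_i v_{a,i}\,\sigma(\lambda(z-y_i)).$$

Use units $x_{a,i}$ and one more unit $x_0$, and put $z=\sum_{a,i} v_{a,i}x_{a,i}+v_0(x_0-\frac12)$. On input $a$, set $x_{a,i}$ to $\sigma(\lambda(z-y_i))$ and the units of the other symbols to $1/2$. Set $x_0$ to the constant which makes the new value of $z$ equal to $g_a(z)$. For large $v_0$ this constant lies in $(0,1)$, and the required initial value of $z$ is attainable.

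The network is logistic of rank one, and property 2 makes it robust. It is tame because $z\in J$ after one step and each state is a Lipschitz function of the preceding $z$. ■

The next construction uses nested rotating discs, in the spirit of the examples in [4].

**Proof of (ii):** The DFA is a quotient of the regular action of its group. By Krasner and Kaloujnine (1951) [15], this action can be written on a product $\mathbb Z_{p_1}\times\cdots\times\mathbb Z_{p_d}$ so that each symbol adds to each coordinate an amount depending only on the earlier coordinates. For every such transformation $\tau$ we construct, by induction on $d$, a homeomorphism $F_\tau$ of the unit disc $D\subset\mathbb C$ which fixes the boundary pointwise.

For $d=0$ take $F(z)=z|z|$, with the single cell $|z|\le1/2$. Arguments are constant and radii follow an increasing map, so there are $O(t)$ separated trajectories.

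For $d>0$ put $p=p_1$ and write $\tau(j,y)=(j+k,\tau_j(y))$ with $0\le k<p$. Define

$$\iota_j(z)=e^{2\pi ij/p}\bigl(\tfrac14+rz\bigr),\qquad T(z)=z\exp\bigl(2\pi i\min(1,2-2|z|)/p\bigr),$$

where $r$ is so small that the discs $\iota_j(D)$ are disjoint and lie in $|z|<1/2$. Let $F_\tau$ first act as $\iota_jF_{\tau_j}\iota_j^{-1}$ on each $\iota_j(D)$ and as the identity elsewhere, and then apply $T^k$.

The cell of $(j,y)$ is the image under $\iota_j$ of the cell of $y$. Since $T\iota_j=\iota_{j+1}$, every cell is sent into the interior of the correct cell, and the model is robust.

Trajectories inside the small discs are scaled copies of trajectories from the preceding stage. Outside them, a word of length $t$ acts as a power of $T$ with Lipschitz constant $O(t)$, which allows $O(t^2)$ separated trajectories. Induction gives tameness. Finally, extend the maps by the identity to a square. ■

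**Proof of (iii):** It is enough to treat $N=3$, since further coordinates can be left fixed. In the interior of $Q=[-1,1]^2$ choose disjoint closed round discs $D_q$, one for each state. Let $D_q'$ be the concentric disc of half the radius. By isotopy extension there are diffeomorphisms $h_a$ of $Q$ which send each $D_q$ by a contracting similarity into the interior of $D'_{q\cdot a}$. Let $L\ge1$ be a common Lipschitz constant.

Choose continuous functions as follows:

- $g:[0,1]\to[0,1]$ is strictly increasing, with $g(v)=v/2$ for $v\le\frac12$ and $g(\frac34)=\frac78$;
- $\psi:Q\to[\frac12,1]$ equals $1$ on the $D_q'$ and $\frac12$ off the $D_q$;
- $\chi:[0,1]\to[1/L,1]$ equals $1/L$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$.

On the box $[0,1]\times Q$ define

$$f_a(v,z)=\bigl(v',\ \chi(v')h_a(z)\bigr),\qquad v'=\psi(z)g(v).$$

From the image one recovers $z$ and then $v$, so $f_a$ is injective. The cells $[\frac34,1]\times D'_q$ give a robust model.

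Let $\tau$ be the first time at which $v\le1/2$, if there is one. If $\tau\ge2$, then the initial $z$ lies in some $D_q$. From time $1$ until time $\tau-1$, the coordinate $v$ then follows $g$, while $z$ follows contractions between the $D_q'$. After time $\tau$, the coordinate $v$ is at least halved at each step, while $z$ follows the nonexpanding maps $h_a/L$.

Classify trajectories by $\tau$, by the disc occupied at time $1$, and by the rounded $g$-trajectory of $v$ from time $1$. Record also the rounded states at times $0,1,\tau,\ldots,\tau+k$, where $2^{-k}<\delta/4$. There are $O(t^2)$ classes. With a fine enough grid, two trajectories in one class are never $\delta$ apart. ■

Theorems 3.3 and 5.1 give two dichotomies. They hold whether "model" means a robust model or a model with positive margin.

**Corollary 5.1** *A DFA has a tame rank-one model if and only if all its cycle lengths are powers of two. Otherwise every rank-one model has a word map of positive entropy. A permutation DFA has a tame planar model if and only if its group is solvable. Otherwise every planar model is chaotic over $\Sigma$.*

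## 6 Conclusions

The state diagram of a DFA constrains a network more strongly than a count of attractors reveals. Its permutation groups are carried exactly by cells in phase space, even when the network often answers wrongly. When there is too little room to rearrange the cells, the space between them must be stretched and folded.

The resulting chaos is topological. It may be confined to the boundaries between basins, and it need not be visible on the trajectories which perform the computation. Finding it in a small trained network is therefore not in itself a sign of poor training.

Two questions remain open. We have not determined which DFA with only solvable groups have tame planar models when some symbols merge states. Also, parts (ii) and (iii) of Theorem 5.1 use general continuous maps, so networks of the special form (1) with two or three units may be forced into chaos by further tasks.

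## 7 Appendix

**Lemma 7.1** *If a finite nonsolvable group acts faithfully on a finite rooted tree, then the stabilizer of some vertex induces a nonsolvable group on the children of that vertex.*

**Proof:** Let $H_j$ be the normal subgroup fixing all vertices of depth at most $j$. Then $H_j/H_{j+1}$ embeds in the product of the groups induced at the vertices of depth $j$. If all of these were solvable, the whole group would be solvable. ■

**Proof of Lemma 3.1:** We first put the cells in a convenient form. Enlarge $X$ to $[-1,2]^2$, and precede each $f_b$ by the nearest-point retraction onto the old square. The new maps are still uniform limits of injective maps. Trajectories change only at time zero, so the number of separated trajectories changes by at most a factor depending on $\delta$.

This factor will not enter our bound. The trajectories counted below begin on a curve, and we will arrange that the retraction is injective on that curve. To do so, first shrink the picture as follows. Let $r$ be the retraction, and write $f_b^{\circ}$ for the original maps, so that $f_b=f_b^{\circ}r$. For the approximating maps below we use $g_b=g_b^{\circ}r'$, where $g_b^{\circ}$ is injective and close to $f_b^{\circ}$, and $r'$ is a homeomorphism of the large square onto the old one which is close to $r$. We return to time zero at the end of the proof.

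Replace each cell by a slightly larger polygonal disc with holes. By Theorem 3.1(a), these can be taken disjoint and interior to $X$, with $f_b(C)$ interior to $C\cdot b$. Fix a sequence of systems $g=(g_b)$ of injective maps converging uniformly to $(f_b)$. After discarding finitely many, there is $\rho>0$ such that the closed $\rho$-neighborhood of $g_b(C)$ always lies in $C\cdot b$.

Let $\hat C$ be the disc obtained by filling the holes of $C$. Two such discs are disjoint or nested. By the Jordan curve theorem, $g_w(\hat C)\subset\widehat{C\cdot w}$. If $w$ permutes $\mathcal P$ and $C\subset\hat C'$ for distinct cells of $\mathcal P$, then $C\cdot w$ meets $\widehat{C'\cdot w}$ and misses its boundary, so it lies inside. Thus $H$ preserves nesting.

Adjoin a root to the nesting forest and apply Lemma 7.1. This gives $\mathcal D\subset\mathcal P$, with disjoint filled discs, on which $\mathcal W$ induces a nonsolvable group. Let $\Omega$ contain one interior point of each cell of $\mathcal D$. Decrease $\rho$ so that the closed $\rho$-balls about these points lie in their cells.

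Fix one system $g$ and let $w\in\mathcal W$. Extend $g_w$ to a homeomorphism of the plane by the Schoenflies theorem. Follow it by a homeomorphism supported in the filled discs which returns $g_w(\Omega)$ to $\Omega$. By the Alexander trick, the resulting class $\varphi^g_w$ does not depend on either choice. Since $g_w$ maps the discs into the discs, conjugation by $g_w$ keeps a correction supported in them. Hence $\varphi^g_{uv}=\varphi^g_v\varphi^g_u$.

We next bound intersection numbers, adapting the argument by which Ivanov (1982) [11] bounded Nielsen numbers. Represent $\alpha$ and $\beta$ by polygons in the interior of $X$ which miss the filled discs. Choose $\delta<\rho$ so that every $g_b$, in every system of the sequence, maps sets of diameter less than $\delta$ to sets of diameter less than $\rho$. Require also that any two points of $\alpha$, or of $\beta$, at distance less than $\delta$ are joined by a subarc of diameter less than $\rho$.

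Let $w=b_1\cdots b_t$. Consider a $g$-trajectory $x_0,\ldots,x_t$ with $x_0\in\alpha$ and $x_t\in\beta$, and let $\Omega_j$ be the image of $\Omega$ at time $j$. The point $x_j$ lies in no cell of the current configuration, since otherwise $x_t$ would lie in a cell of $\mathcal D$. So the open $\rho$-ball $U_j$ about $x_j$ misses $\Omega_j$.

Let $(y_j)$ be another such trajectory, with $|x_j-y_j|<\delta$ for all $j$. The image of the segment $[x_j,y_j]$ lies in $U_{j+1}$. It is therefore homotopic, with endpoints fixed, to $[x_{j+1},y_{j+1}]$ in $X\setminus\Omega_{j+1}$. Injectivity lets us carry these homotopies forward in time. Consequently the image under $g_w$ of the short arc of $\alpha$ from $x_0$ to $y_0$ is homotopic, off $\Omega_t$, to the short arc of $\beta$ from $x_t$ to $y_t$.

Each point of $g_w(\alpha)\cap\beta$ determines, up to deck transformations, a pair of lifts of these curves to the universal cover of $\mathbb R^2\setminus\Omega_t$. We have just shown that trajectories which stay within $\delta$ determine the same pair. On the other hand, the crossings of the hyperbolic geodesic representatives give $i(\varphi_w^g\alpha,\beta)$ inequivalent pairs with linked endpoints, and the lifts in each such pair must meet. Writing $s_g$ for the count in the system $g$, we obtain

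$$s_g(w,\delta)\ge i(\varphi^g_w\alpha,\beta), \tag{4}$$

with $\delta$ independent of $w$ and $g$.

For fixed $w$, the left side is bounded independently of $g$. By (F1), the classes $\varphi_w^g$ therefore take finitely many values. Pass to a diagonal subsequence along which each $\varphi^g_w$ is eventually constant, and call its value $\varphi_w$. Assertions 1 and 2 follow. A limit of $\delta$-separated sets of fixed size is $\delta$-separated, so (4) holds for $(f_b)$ and $\varphi_w$ on the large square.

It remains to return to the original square. Neither $\alpha$ nor its filled-disc complement need lie in that square, so in place of a literal choice of $\alpha$ on which $r$ is injective we advance the curve by one word. Fix a nonempty $u\in\mathcal W$ and put $\alpha'=\varphi_u^{-1}\alpha$, so that $i(\varphi_{uw}\alpha',\beta)=i(\varphi_w\alpha,\beta)$. After $u$ has been read, all trajectories lie in the original square, where $r$ is the identity. At resolution $\delta$ there are at most $C$ different histories during $u$, with $C$ independent of $w$. Hence, on the original square,

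$$C\,s(w,\delta)\ge i(\varphi_w\alpha,\beta)\qquad\text{for all } w\in\mathcal W.$$

Finally we absorb $C$ by refining $\delta$. The square is connected in the metric $d_w(x,y)=\max_v|f_v(x)-f_v(y)|$, where $v$ runs over the prefixes of $w$, and we may assume $\delta<1$. Around each point of a $\delta$-separated set we can therefore choose points at $d_w$-distances $j\delta/(3C)$, for $j=0,\ldots,C-1$. All the chosen points are $\delta/(3C)$-separated. Thus $s(w,\delta/(3C))\ge C\,s(w,\delta)$, which proves assertion 3. ■

The last lemma is a variant of the theorem of Franks and Parwani (2017) [9], which yields one pseudo-Anosov component. We need a non-elementary group.

**Proof of Lemma 3.2:** Passing to a subgroup of index at most two, assume that $\Gamma$ preserves orientation. Choose a maximal $\Gamma$-invariant system of disjoint curves, possibly empty. The complementary pieces and the points of $\Omega$ form a tree under nesting, rooted at the unbounded piece.

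By Lemma 7.1, the stabilizer $\Gamma_1$ of some piece $Y$ permutes the inner ends of $Y$ through a nonsolvable group. In particular there are at least five inner ends. Let $\Lambda$ be the group of mapping classes induced on the punctured sphere $Y$. It is nonsolvable and fixes the outer end. It preserves no nonempty system of disjoint curves in $Y$, since the $\Gamma$-translates of such a system would enlarge the maximal one.

A finite subgroup of $\Lambda$ is realized by conformal automorphisms (Kerckhoff (1983) [13]). These are Möbius transformations with a common fixed point, so the subgroup is cyclic. Thus $\Lambda$ is infinite. An infinite virtually cyclic group has a finite normal subgroup with infinite cyclic or infinite dihedral quotient, so if $\Lambda$ were virtually cyclic it would be solvable. By (F3), $\Lambda$ is non-elementary. ■

## References

[1] Barrington, D.A., "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *Journal of Computer and System Sciences*, Vol. 38 (1989), pp. 150-164.

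[2] Ben-Hur, A., Roitershtein, A. and Siegelmann, H.T., "On probabilistic analog automata," *Theoretical Computer Science*, Vol. 320 (2004), pp. 449-464.

[3] Block, L., Guckenheimer, J., Misiurewicz, M. and Young, L.S., "Periodic points and topological entropy of one dimensional maps," *Lecture Notes in Mathematics*, Vol. 819 (1980), pp. 18-34.

[4] Bowen, R. and Franks, J., "The periodic points of maps of the disk and the interval," *Topology*, Vol. 15 (1976), pp. 337-342.

[5] Casey, M., "How Discrete-Time Recurrent Neural Networks Work," Tech. Report INC-9503, University of California, San Diego, 1995.

[6] Casey, M., "The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction," *Neural Computation*, Vol. 8 (1996), pp. 1135-1178.

[7] Derriennic, Y. and Guivarc'h, Y., "Théorème de renouvellement pour les groupes non moyennables," *C. R. Acad. Sci. Paris*, Vol. 277 (1973), pp. A613-A615.

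[8] Fathi, A., Laudenbach, F. and Poénaru, V., *Travaux de Thurston sur les surfaces*, Astérisque 66-67, 1979.

[9] Franks, J. and Parwani, K., "Zero entropy subgroups of mapping class groups," *Geometriae Dedicata*, Vol. 186 (2017); arXiv:1502.02288.

[10] Hofmann, K.H. and Mostert, P.S., *Elements of Compact Semigroups*, Merrill, Columbus, 1966.

[11] Ivanov, N.V., "Entropy and the Nielsen numbers," *Soviet Math. Doklady*, Vol. 26 (1982), pp. 63-66.

[12] Ivanov, N.V., *Subgroups of Teichmüller Modular Groups*, American Mathematical Society, Providence, 1992.

[13] Kerckhoff, S.P., "The Nielsen realization problem," *Annals of Mathematics*, Vol. 117 (1983), pp. 235-265.

[14] Kolen, J.F., "Fool's gold: extracting finite state machines from recurrent network dynamics," *Advances in Neural Information Processing Systems 6* (1994).

[15] Krasner, M. and Kaloujnine, L., "Produit complet des groupes de permutations et problème d'extension de groupes III," *Acta Sci. Math. Szeged*, Vol. 14 (1951), pp. 69-82.

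[16] Krohn, K. and Rhodes, J., "Algebraic theory of machines I," *Transactions of the American Mathematical Society*, Vol. 116 (1965), pp. 450-464.

[17] Luo, F., "Simple loops on surfaces and their intersection numbers," arXiv:math/9801018 (1998).

[18] Maass, W. and Orponen, P., "On the effect of analog noise in discrete-time analog computations," *Neural Computation*, Vol. 10 (1998), pp. 1071-1095.

[19] Maass, W. and Sontag, E.D., "Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages," *Neural Computation*, Vol. 11 (1999), pp. 771-782.

[20] Maher, J., "Random walks on the mapping class group," *Duke Mathematical Journal*, Vol. 156 (2011), pp. 429-468.

[21] McCarthy, J. and Papadopoulos, A., "Dynamics on Thurston's sphere of projective measured foliations," *Commentarii Mathematici Helvetici*, Vol. 64 (1989), pp. 133-166.

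[22] Rabin, M.O., "Probabilistic automata," *Information and Control*, Vol. 6 (1963), pp. 230-245.

[23] Rojas, C. and Yampolsky, M., "The computational capacity of the Logistic family," arXiv:2611.03028 (2026).

[24] Rosenblatt, M., "Equicontinuous Markov operators," *Theory of Probability and Its Applications*, Vol. 9 (1964), pp. 180-197.
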